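# A waterbed theorem for the price of algorithmic fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Enforcing parity of a fairness metric multiplies the smallest achievable classification loss by a factor that depends on the features and on the decision threshold set by the error costs. We call the logarithm of this factor, integrated over the log-odds of the threshold, the *total price* of parity. Consider finitely many groups whose outcome rates are not all equal, and any features that leave individual risks strictly between 0 and 1. We prove that equal false positive rates, equal false negative rates and demographic parity each have their smallest total price exactly when the features carry no information beyond group membership. Features can move the price from one threshold to another, but cannot bring its total below an explicit constant determined by the group sizes and outcome rates. For equalized odds the same lower bound holds whenever prediction is imperfect, and we also find the sharp lower bound on the factor at the worst threshold. Finally, for risks strictly between 0 and 1, the error rate and selection rate disparities that Camp (2025) derived from monotone likelihood ratios hold without that assumption on a set of thresholds whose log-odds length is at least the log odds ratio of the two outcome rates.

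## 1 Introduction

The dispute over the COMPAS recidivism score began with the finding that its errors fell differently on Black and White defendants (Angwin et al., 2016). Chouldechova (2017) and Kleinberg et al. (2017) traced the dispute to the groups' unequal outcome rates, which put calibration-type conditions in conflict with error rate balance unless prediction is perfect. Camp (2025) sharpened the conflict for monotonically calibrated scores whose group distributions have the monotone likelihood ratio property (MLRP). For such scores, false positive rates, false negative rates and selection rates each differ at every non-trivial threshold, and some of their ratios are at least the corresponding ratios of outcome rates. These bounds do not involve the accuracy of the model. Camp argues that forcing the metrics to agree will therefore harm decisions, but does not bound the harm.

A natural reply is that the harm comes from poor data. Hardt et al. (2016) present equalized odds as an incentive to collect better features. Garg et al. (2019) prove that refining a predictor lowers the cost of parity relative to a fixed benchmark. Reich & Vijaykumar (2021) show that sufficiently informative features reconcile calibration with equal error rates at a given threshold. Elzayn & Goldin (2026) show that a weighted sum of fairness violations is proportional to mean squared error, and so shrinks as accuracy improves. These results leave open whether features can reduce the *proportion* by which parity increases the loss.

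Existing lower bounds do not answer this question. For demographic parity there are bounds on absolute error in terms of outcome rates (Zhao & Gordon, 2022), and the barycenter formula of Chzhen et al. (2020) implies that the excess squared loss is at least the variance of the outcome rates. For error rate parity, the results we know of depend on the feature distribution or the classifier (Menon & Williamson, 2018; Dutta et al., 2020; Zhong & Tandon, 2024; Smola & Smola, 2026), exhibit unfavorable instances (Bachmat & Livni Navon, 2026), or establish generic suboptimality without a magnitude (Corbett-Davies et al., 2023). Indeed, error rate parity can be free at one fixed threshold, so a bound for all features must look across thresholds.

We do so by integrating over the log-odds of the threshold, which gives the same weight to every doubling of the relative cost of the two errors. The *price* of a constraint at a threshold is the ratio of the best constrained loss to the best unconstrained loss, and its *total price* is the integral of the logarithm of this ratio. Classifiers may be randomized, may use group membership, and may be chosen separately for each threshold, so the bounds apply to every mitigation method.

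Our main result concerns finitely many groups with outcome rates that are not all equal, and features that leave risks strictly between 0 and 1. In this setting:

- equal false positive rates, equal false negative rates and demographic parity each have total price at least an explicit constant $\Pi_0>0$, their common total price with no features;
- equality holds only if the features are uninformative given the group; and
- equal positive or negative predictive values have infinite total price.

We call this a waterbed theorem, after the effect of Bode's (1945) sensitivity integral in feedback control. We also prove that:

- in the same setting, Camp's error rate and selection rate inequalities hold without the MLRP on a set of thresholds whose log-odds length is at least the log odds ratio of the outcome rates;
- whenever prediction is imperfect, equalized odds has total price at least $\Pi_0$, and its price at some threshold is at least the exponential of a Chernoff information computed from the groups and outcomes alone; and
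- for two groups and risks below 1, holding the false positive rates within a factor $\Gamma$ of each other has an explicit positive minimum total price whenever $\Gamma$ is less than the odds ratio.

Each of these lower bounds is sharp. The effect is not an automatic consequence of the scale, since we also show that features can drive the total price of another standard criterion, treatment equality, to zero.

The proof uses several known ideas. These are the Lagrangian description of fair classifiers (Menon & Williamson, 2018), the representation of entropies by cost-weighted losses (Schervish, 1989; Reid & Williamson, 2011), and the clipping of likelihood ratios used for smoothed divergences (see Gour, 2026). The new step is to write the logarithm of the price as a positive mixture of excess losses of clipped problems, each of which obeys an entropy inequality. We finish by evaluating the bounds for the COMPAS data.

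## 2 Main Results

**Definition 1.** A *population* is a random triple $(X,G,Y)$ of features, a group from a finite set, and a binary outcome. Its *outcome table* is the law of $(G,Y)$. We write

$$\pi=\Pr(Y=1),\quad \pi_g=\Pr(Y=1\mid G=g),\quad p_g=\Pr(G=g\mid Y=1),\quad q_g=\Pr(G=g\mid Y=0).$$

Throughout, every group has positive probability, and the outcome rates $\pi_g$ lie in $(0,1)$ and are not all equal. The *risk* is $R=\Pr(Y=1\mid X,G)$. The population is *uncertain* if $0<R<1$ almost surely, and the features are *uninformative* if $R=\pi_G$ almost surely. A *classifier* is a measurable function $d(X,G)\in[0,1]$, the probability of a positive prediction.

We write $FPR_g$, $FNR_g$, $PPR_g$ and $PNR_g$ for a classifier's false positive, false negative, predicted positive and predicted negative rates in group $g$. Sets of thresholds $t\in(0,1)$ are measured by log-odds length,

$$d\tau=\frac{dt}{t(1-t)}.$$

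The feature $X$ may itself be the output of a model. If that model is monotonically calibrated in Camp's sense, then $R$ is a nondecreasing function of $X$, and thresholds on $R$ are thresholds on the model. The first lemma shows that the disparities Camp found under the MLRP cannot be avoided by changing the shape of the risk distributions.

**Lemma 1.** *In an uncertain population, let $P$ and $Q$ be groups with $\pi_P>\pi_Q$. Put $\lambda_+=\pi_P/\pi_Q$ and $\lambda_-=(1-\pi_P)/(1-\pi_Q)$, and let $\omega=\lambda_+/\lambda_-$ be the odds ratio. There is a set $T$ with $\tau(T)\ge\log\omega$ such that, for every $t\in T$, the classifier $\mathbf 1\{R\ge t\}$ satisfies:*

- *(a) $FPR_P>FPR_Q$, $FNR_P<FNR_Q$ and $PPR_P>PPR_Q$;*
- *(b) $FNR_Q>\lambda_+FNR_P$ or $FPR_P>FPR_Q/\lambda_-$;*
- *(c) $PPR_P>\lambda_+PPR_Q$ or $PNR_Q>PNR_P/\lambda_-$.*

*Proof.* Let $x=t/(1-t)$, $FP_g=(1-\pi_g)FPR_g$ and $FN_g=\pi_gFNR_g$. The function

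$$N_g(x)=x\,FP_g+FN_g=E[\min(x(1-R),R)\mid G=g]$$

is positive and concave, with derivative $FP_g$ almost everywhere. Since $0<R<1$, we have $N_g(x)/x\to1-\pi_g$ as $x\to0$ and $N_g(x)\to\pi_g$ as $x\to\infty$. Thus $\lambda=N_P/N_Q$ tends to $\lambda_-$ and $\lambda_+$ at the two ends. With $\theta_g=x\,FP_g/N_g\in[0,1]$, almost everywhere

$$\frac{d\log\lambda}{d\log x}=\theta_P-\theta_Q\le1 .$$

Let $T$ be the set where $\lambda_-<\lambda<\lambda_+$ and $\theta_P>\theta_Q$. Clip $\log\lambda$ to $[\log\lambda_-,\log\lambda_+]$. The result is a Lipschitz function of $\log x$ with net increase $\log\omega$ and derivative at most $\mathbf 1_T$ almost everywhere. Hence $\tau(T)\ge\log\omega$.

On $T$ we have $FP_P>\lambda FP_Q$ and $FN_P<\lambda FN_Q$. Since $\lambda_-<\lambda<\lambda_+$, the first two claims of (a) follow. Separating the cases $\lambda\le1$ and $\lambda\ge1$ gives (b).

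Finally, $e_g=PPR_g-\pi_g=FP_g-FN_g$ satisfies $e_P>\lambda e_Q$. If $e_Q\le0$ then $e_P>\lambda_+e_Q$, which is the first alternative in (c). If $e_Q\ge0$ then $e_P>\lambda_-e_Q$, which is the second. Either alternative implies $PPR_P>PPR_Q$. □

With uninformative features, (a) holds exactly for $t\in(\pi_Q,\pi_P]$, a set of length $\log\omega$. So the bound is attained by the score that looks only at group membership. We now turn to the cost of removing these disparities.

**Definition 2.** The *loss* of a classifier at threshold $t$ charges $t$ for a false positive and $1-t$ for a false negative:

$$\ell_t(d)=E[\,t(1-R)d+(1-t)R(1-d)\,].$$

Its minimum $L(t)$ is attained by $\mathbf 1\{R\ge t\}$, and is positive provided $\Pr(0<R<1)>0$. For a set $\mathcal C$ of classifiers let $L_{\mathcal C}(t)=\inf_{d\in\mathcal C}\ell_t(d)$. The *price* of $\mathcal C$ at $t$ is $L_{\mathcal C}(t)/L(t)$, and its *total price* is

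$$\Pi(\mathcal C)=\int_0^1\log\frac{L_{\mathcal C}(t)}{L(t)}\,d\tau\in[0,\infty].$$

We write $\Pi_0$ for the total price of the constant classifiers when the features are uninformative.

Substituting $y=t(1-\pi)/((1-t)\pi)$ gives

$$\Pi_0=\int_0^\infty\log\frac{\min(y,1)}{\sum_g\min(yq_g,\,p_g)}\,\frac{dy}{y}.\tag{1}$$

The integrand is positive between the smallest and largest values of $p_g/q_g$ and zero elsewhere, so $0<\Pi_0<\infty$.

We will bound the price of constraints that are weaker than parity. They only forbid disparities in the directions of Lemma 1(a).

**Definition 3.** $\mathcal C_{FPR}$ is the set of classifiers with $FPR_g\le FPR_h$ whenever $\pi_g>\pi_h$. The sets $\mathcal C_{PPR}$ and $\mathcal C_{FNR}$ are defined in the same way by $PPR_g\le PPR_h$ and $FNR_g\ge FNR_h$, respectively.

Replacing $Y,d,t$ by $1-Y,1-d,1-t$ exchanges $\mathcal C_{FPR}$ with $\mathcal C_{FNR}$ and preserves $\Pi_0$. It is therefore enough to treat two cases, which share the following notation in Lemmas 2–5.

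| | FPR case | PPR case |
|---|---|---|
| Assumption | $R<1$ | $0<R<1$ |
| Class $\mathcal C$ | $\mathcal C_{FPR}$ | $\mathcal C_{PPR}$ |
| Expectation $\mathbb E$ | given $Y=0$ | unconditional |
| Variable $W$ | $R/(1-R)$ | $R$ |
| Threshold $x\in I$ | $t/(1-t)\in(0,\infty)$ | $t\in(0,1)$ |
| $\varphi(x)$ | $x\log x$ | $x\log x+(1-x)\log(1-x)$ |
| $\Lambda(a,b)$, with $m=\mathbb EW$ | $m-a$ | $m(1-m)-(1-m)a-mb$ |

In both cases $d\tau=\varphi''(x)\,dx$, and the constrained rate in group $g$ is $\mathbb E[d\mid G=g]$. The variable $Z=\mathbb E[W\mid G]$ equals $\pi_G/(1-\pi_G)$ in the first case and $\pi_G$ in the second. For an integrable function $V$ of $(X,G)$, define

$$A_V(x)=\mathbb E(V-x)_+,\qquad B_V(x)=\mathbb E(x-V)_+,$$

$$\tilde A_V(x)=\sup_{d\in\mathcal C}\mathbb E[(V-x)d],\qquad \tilde B_V(x)=\sup_{d\in\mathcal C}\mathbb E[(x-V)(1-d)].$$

The first two are the same suprema taken over all classifiers. Since $\mathcal C$ contains the constants,

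$$0\le\tilde A_V\le A_V,\qquad 0\le\tilde B_V\le B_V,\qquad B_V-A_V=\tilde B_V-\tilde A_V=x-\mathbb EV.\tag{2}$$

In the FPR case, $\ell_t(d)=(1-t)(1-\pi)\big(m-\mathbb E[(W-x)d]\big)$. In the PPR case, $\ell_t(d)$ equals both $(1-x)m-\mathbb E[(W-x)d]$ and $x(1-m)-\mathbb E[(x-W)(1-d)]$, and we average these expressions with weights $1-m$ and $m$. In both cases we obtain

$$\frac{L_{\mathcal C}(t)}{L(t)}=\frac{\Lambda(\tilde A_W,\tilde B_W)}{\Lambda(A_W,B_W)}.\tag{3}$$

The next lemma bounds an additive excess loss. It is a form of the superadditivity of relative entropy over independent coordinates, which we prove directly.

**Lemma 2.** *Let $V$ be an integrable function of $(X,G)$, with values in $[0,\infty)$ in the FPR case and $(0,1)$ in the PPR case. Let $z$ be a nondecreasing function of $Z$ with values in $I$, and suppose $\mathbb EV=\mathbb Ez$. Then*

$$\int_I(A_V-\tilde A_V)\,d\tau\ \ge\ \int_I\min(A_z,B_z)\,d\tau+\mathbb E[\varphi'(z)(V-z)].$$

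*Proof.* Put $c=\mathbb Ez$, $\kappa=(z-c)\varphi''(c)$ and $f(x)=(V-x)\varphi''(x)$. For $d\in\mathcal C$ let $\rho_g=\mathbb E[d\mid G=g]$, and let $w_g=\mathbb E\mathbf 1\{G=g\}$. Since $\mathbb E\kappa=0$, Definition 3 gives

$$\mathbb E[\kappa d]=\tfrac12\sum_{g,h}w_gw_h(\kappa_g-\kappa_h)(\rho_g-\rho_h)\le0.\tag{4}$$

Therefore $\mathbb E[fd]=\mathbb E[(f-\kappa)d]+\mathbb E[\kappa d]\le\mathbb E(f-\kappa)_+$, and

$$(A_V-\tilde A_V)\varphi''\ge\mathbb E[f_+-(f-\kappa)_+].\tag{5}$$

There is a random point $S$ such that $f(x)>\kappa$ for $x<S$ and $f(x)<\kappa$ for $x>S$. In the FPR case $f=V/x-1$ and $S=cV/z$. In the PPR case $f=V/x-(1-V)/(1-x)$ decreases from $+\infty$ to $-\infty$, so $S\in(0,1)$.

The bracket in (5) is bounded by $|\kappa|$ and vanishes for $x>\max(V,S)$, so Fubini's theorem applies. Write

$$D(v,s)=\varphi(v)-\varphi(s)-\varphi'(s)(v-s)=\int_s^v(v-x)\varphi''(x)\,dx,$$

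with $D(0,0)=0$. The bracket equals $\kappa\mathbf 1\{x<S\}+f(x)(\mathbf 1\{x<V\}-\mathbf 1\{x<S\})$, so its integral over $x$ is $\kappa S+D(V,S)$. Expanding the logarithms gives

$$\kappa S+D(V,S)=\kappa c+D(z,c)+(\varphi'(z)-\varphi'(c))(V-z)+\eta,$$

where $\eta=0$ in the FPR case, and in the PPR case

$$\eta=\psi\Big(V,\frac{Sz}{c}\Big)+\psi\Big(1-V,\frac{(1-S)(1-z)}{1-c}\Big),\qquad\psi(a,b)=a\log\frac ab-a+b\ge0.$$

Now take expectations and use $\mathbb E\kappa=\mathbb E(V-z)=0$. It remains to observe that, by (2),

$$\mathbb ED(z,c)=\int_{x>c}A_z\,d\tau+\int_{x<c}B_z\,d\tau=\int_I\min(A_z,B_z)\,d\tau.\qquad\square$$

To pass from differences of losses to ratios, we need a version of this inequality in which prescribed amounts are removed from the two tails of the risk distribution.

**Lemma 3.** *For $\alpha,\beta\ge0$ let $j_{\alpha\beta}(a,b)=\max\{0,\min(a-\alpha,\,b-\beta)\}$. Then*

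$$\int_I\big[j_{\alpha\beta}(A_W,B_W)-j_{\alpha\beta}(\tilde A_W,\tilde B_W)\big]\,d\tau\ \ge\ \int_Ij_{\alpha\beta}(A_Z,B_Z)\,d\tau.$$

*Proof.* The left integrand is nonnegative, so we may assume that $A_Z(x_0)>\alpha$ and $B_Z(x_0)>\beta$ for some $x_0\in I$. By Jensen's inequality the same holds for $W$.

For $U\in\{W,Z\}$, choose $l_U<x_0<u_U$ with $B_U(l_U)=\beta$ and $A_U(u_U)=\alpha$. If $\beta=0$ we take $l_U=\operatorname{ess\,inf}U$, and if $\alpha=0$ we take $u_U=\operatorname{ess\,sup}U$, which may be infinite. Clip $U$ to this interval:

$$U^*=U-(U-u_U)_++(l_U-U)_+ .$$

Then $\mathbb EU^*=m-\alpha+\beta$, and

$$j_{\alpha\beta}(A_U,B_U)=\min(A_{U^*},B_{U^*}).\tag{6}$$

Indeed, on $[l_U,u_U]$ we have $A_{U^*}=A_U-\alpha$ and $B_{U^*}=B_U-\beta$, and outside this interval both sides of (6) vanish.

Set $V=W^*$ and $z=Z^*$. These satisfy the hypotheses of Lemma 2, since $U^*$ lies between $U$ and $x_0$. Because $0\le d\le1$, we have $\tilde A_V\ge\tilde A_W-\alpha$ and $\tilde B_V\ge\tilde B_W-\beta$. Hence $j_{\alpha\beta}(\tilde A_W,\tilde B_W)\le\min(\tilde A_V,\tilde B_V)$. By (6) and (2), the left integrand in the lemma is at least

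$$\min(A_V,B_V)-\min(\tilde A_V,\tilde B_V)=A_V-\tilde A_V .$$

By Lemma 2 and (6), the left side of the lemma therefore exceeds the right side by at least $\mathbb E[\varphi'(z)(V-z)]$.

To evaluate this term, write $V-z=(V-W)+(W-Z)-(z-Z)$. Since $z$ is a function of $G$, we have $\mathbb E[\varphi'(z)(W-Z)]=0$. Also $\mathbb E[\varphi'(z)(z-Z)]=\beta\varphi'(l_Z)-\alpha\varphi'(u_Z)$. Consequently

$$\mathbb E[\varphi'(z)(V-z)]=\mathbb E\big[(\varphi'(u_Z)-\varphi'(z))(W-u_W)_+\big]+\mathbb E\big[(\varphi'(z)-\varphi'(l_Z))(l_W-W)_+\big].\tag{7}$$

Both terms are nonnegative, because $\varphi'$ is increasing and $l_Z\le z\le u_Z$. □

The main inequality is a positive mixture of the inequalities in Lemma 3.

**Lemma 4.** *In both cases, $\Pi(\mathcal C)\ge\Pi_0$.*

*Proof.* On the region $a,b\ge0$, $\Lambda(a,b)>0$, the geometric series expands $1/\Lambda(a,b)$ as a power series in $a$ and $b$ with nonnegative coefficients. Each monomial is the distribution function of a product measure on $[0,\infty)^2$, where a zeroth power corresponds to a unit atom at $0$. Summing these measures gives a positive measure $\nu$, depending only on $m$ and the case, with

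$$\nu([0,a]\times[0,b])=1/\Lambda(a,b).$$

For $0\le s\le\min(a,b)$ we have $\Lambda(a-s,b-s)=\Lambda(a,b)+s$. Thus for $0\le r\le\min(a,b)$, Tonelli's theorem gives

$$\log\frac{\Lambda(a-r,b-r)}{\Lambda(a,b)}=\int_0^r\frac{ds}{\Lambda(a-s,b-s)}=\int\big[j_{\alpha\beta}(a,b)-j_{\alpha\beta}(a-r,b-r)\big]\,d\nu(\alpha,\beta).\tag{8}$$

The last bracket is the length of $\{s\in[0,r]:\alpha\le a-s,\ \beta\le b-s\}$.

Apply (8) with $(a,b)=(A_W,B_W)$ and $r=A_W-\tilde A_W$, and integrate against $\tau$. By (2) and (3), $\Pi(\mathcal C)$ is the $\nu$-integral of the left side of Lemma 3.

Now apply (8) with $(a,b)=(A_Z,B_Z)$ and $r=\min(a,b)$. Uninformative features have $W=Z$, and $(a-r,b-r)=((m-x)_+,(x-m)_+)$ is the pair of suprema over constant classifiers. As $j_{\alpha\beta}$ vanishes at this pair, $\Pi_0$ is the $\nu$-integral of the right side of Lemma 3. The result follows. □

The next lemma shows that any information in the features makes the inequality strict.

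**Lemma 5.** *In an uncertain population, $\Pi(\mathcal C)=\Pi_0$ if and only if the features are uninformative.*

*Proof.* With uninformative features $\Pi(\mathcal C)\le\Pi_0$, since $\mathcal C$ contains the constants, and Lemma 4 gives equality.

Conversely, suppose $\Pi(\mathcal C)=\Pi_0$. Then Lemma 3 is an equality for $\nu$-almost every $(\alpha,\beta)$. The origin is an atom of $\nu$, so Lemma 2 is an equality for $V=W$, $z=Z$ and $c=m$. It follows that $\eta=0$ almost surely and that (5) is an equality for almost every $x$.

Fix such an $x$ that is not an atom of $S$, and take $d_n\in\mathcal C$ approaching the supremum $\tilde A_W(x)$. Then $\mathbb E[(f-\kappa)d_n]\to\mathbb E(f-\kappa)_+$ and $\mathbb E[\kappa d_n]\to0$. The first limit forces $d_n\to\mathbf 1\{S>x\}$ in probability. This indicator therefore belongs to $\mathcal C$ and gives equality in (4). Its rates agree in any two groups with different outcome rates, and hence in all groups. As this holds for almost every $x$, $S$ is independent of $G$ under $\mathbb E$.

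In the PPR case, $\eta=0$ gives $W=SZ/m$ and $1-W=(1-S)(1-Z)/(1-m)$. Adding these equations gives $\kappa(S-m)=0$. Some group has $\kappa\ne0$, so $S=m$ in that group and, by independence, in every group. Thus $W=Z$.

In the FPR case $W=\xi Z$, where $\xi=S/m$ is positive, independent of $G$, and has mean 1. Suppose $\xi$ is not constant. Let $\bar\xi=\operatorname{ess\,sup}\xi\le\infty$ and $z_0=\min Z$. Then $\min(W,\bar\xi z_0)\ge\xi z_0$, strictly on the event $\{Z>z_0,\ \xi<\bar\xi\}$, which has positive probability. By monotone convergence, some $k<\bar\xi$ has $\mathbb E\min(W,kz_0)>z_0$. Equivalently,

$$A_W(kz_0)<m-z_0=A_Z(z_0).$$

Take $\beta=0$ and any $\alpha$ strictly between these two numbers. The construction in Lemma 3 applies with $x_0$ slightly above $z_0$, and gives $u_Z>z_0$ and $u_W<kz_0$. The first integrand on the right of (7) is then positive on the event $\{Z=z_0,\ \xi>k\}$, so Lemma 3 is strict. In the FPR case $\nu$ has positive density along the line $\beta=0$, and we have a contradiction. Hence $\xi=1$ and $W=Z$. Conditioning on $Y=0$ does not change the null sets of $(X,G)$, so $R=\pi_G$ almost surely. □

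For a single error rate, some assumption of uncertainty is needed. If two groups differ only in their shares of members with $R=1$, their false positive rates agree at every threshold, and that parity is free.

Predictive values are simpler to handle. We say that a classifier has *equal positive predictive values* if these values agree across all groups in which they are defined, and likewise for negative predictive values.

**Lemma 6.** *In an uncertain population, equal positive predictive values and equal negative predictive values each have infinite total price.*

*Proof.* If $E[R(1-d_n)]\to0$, then $d_n\to1$ in probability, because $R>0$. The positive predictive value of $d_n$ in group $g$ then tends to $\pi_g$, and these limits are not all equal. So there is $\varepsilon>0$ such that every classifier with equal positive predictive values has $\ell_t(d)\ge(1-t)\varepsilon$. Since $L(t)\le t$, the price tends to infinity as $t\to0$, and every interval $(0,t)$ has infinite $\tau$-length. The second claim is symmetric. □

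Let $\mathcal C_{EO}$ be the set of classifiers satisfying *equalized odds*, meaning that both error rates agree across groups. For this constraint we only need to exclude perfect prediction, and we can also bound the price at a single threshold. Define

$$\chi=\Big(\min_{0\le\sigma\le1}\sum_gp_g^{1-\sigma}q_g^{\sigma}\Big)^{-1}.$$

The sum is strictly convex in $\sigma$ and equals 1 at both endpoints, so the minimizer is interior and $\chi>1$. The number $\log\chi$ is the Chernoff information between $p$ and $q$.

**Lemma 7.** *If $\Pr(0<R<1)>0$, then $\Pi(\mathcal C_{EO})\ge\Pi_0$, and the price of $\mathcal C_{EO}$ is at least $\chi$ at some threshold.*

*Proof.* With $y$ as in (1), put $y_g=yq_g/p_g$. For every classifier,

$$\ell_t(d)=(1-t)\pi\sum_gp_g\,(y_gFPR_g+FNR_g).\tag{9}$$

Let $H(y)=\inf_{d\in\mathcal C_{EO}}(y\,FPR+FNR)$, so that $L_{\mathcal C_{EO}}(t)=(1-t)\pi H(y)$. The function $H$ is concave and nondecreasing, and $0<H(y)\le\min(y,1)$. An unconstrained classifier may use a different member of $\mathcal C_{EO}$ in each group, so

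$$\frac{L_{\mathcal C_{EO}}(t)}{L(t)}\ge\frac{H(y)}{\sum_gp_gH(y_g)}.\tag{10}$$

Let $\sigma$ be the minimizer defining $\chi$. The integral $J=\int_0^\infty H(y)y^{-\sigma-1}dy$ is positive and finite. By a change of variables, the same integral of the denominator in (10) is $J\sum_gp_g^{1-\sigma}q_g^\sigma=J/\chi$. The right side of (10) therefore cannot be less than $\chi$ everywhere.

For the total price, note that replacing $H(y)$ by $c_1H(c_2y)$, with $c_1,c_2>0$, does not change the integral against $dy/y$ of the logarithm of the right side of (10). We may thus normalize so that $H'(0+)=H(\infty)=1$. Let $\mu$ be the measure on $(0,\infty)$ with $\mu((y,\infty))=H'(y+)$. It is a probability measure with mean 1, and $H(y)=\int\min(y,\xi)\,\mu(d\xi)$.

Form a new population with the same outcome table and one feature $\xi$. In every group, let $\xi$ have law $\mu$ given $Y=0$ and law $\xi\,\mu(d\xi)$ given $Y=1$. The odds of its risk are $\xi\pi_G/(1-\pi_G)$, so it is uncertain. By (9), its optimal loss is $(1-t)\pi\sum_gp_gH(y_g)$. The classifier $\mathbf 1\{\xi>y\}$ satisfies equalized odds and has loss $(1-t)\pi H(y)$. Hence the right side of (10) is at least the price of $\mathcal C_{FPR}$ in the new population, and Lemma 4 completes the proof. □

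The next lemma shows that $\chi$ is sharp, and is approached by nearly perfect predictors. The same examples give a criterion with no waterbed effect. A classifier satisfies *treatment equality* (Berk et al., 2021) if its ratio of false positives to false negatives is the same in every group.

**Lemma 8.** *For every outcome table there is a sequence of uncertain populations along which $L(t)\to0$ for all $t$, the supremum over $t$ of the price of equalized odds tends to $\chi$, and the total price of treatment equality tends to 0.*

*Proof.* Use the population just constructed, with $H(y)=(1+y^{-1/n})^{-n}$. The derivative $H'(y)=(1+y^{1/n})^{-n-1}$ decreases from 1 to 0 and $H(\infty)=1$, so the construction applies. Since $H(y)\le2^{-n}\sqrt y$, the optimal loss tends to zero. Put

$$\theta(y)=\frac{yH'(y)}{H(y)}=\frac1{1+y^{1/n}}.$$

Direct calculation gives

$$\frac{d\theta}{d\log y}=-\frac{\theta(1-\theta)}n,\qquad\frac{y^2|H''|}{H}=\Big(1+\frac1n\Big)\theta(1-\theta),\qquad\int_0^\infty\theta(1-\theta)\frac{dy}y=n.$$

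By the first identity, $H(y_g)/H(y)=(q_g/p_g)^{\theta(y)}e^{O(1/n)}$ uniformly in $y$. The price of equalized odds is thus at most $\chi e^{O(1/n)}$ everywhere, and Lemma 7 supplies the matching lower bound.

The classifier $\mathbf 1\{\xi>v\}$ has $FPR=H'(v)$ and $FNR=H(v)-vH'(v)$, so $FPR/FNR=v^{-1-1/n}$. In group $g$ use the cutoff $v_g=y_g(p_g/q_g)^{1/(n+1)}$. Then $q_gFPR_g/(p_gFNR_g)=y^{-1-1/n}$ for every $g$, which is treatment equality. The relative excess loss in group $g$ is

$$\frac1{H(y_g)}\int_{y_g}^{v_g}(v-y_g)|H''(v)|\,dv=O(n^{-2})\,\theta(y_g)(1-\theta(y_g)).$$

Here we used that $\log(v_g/y_g)=O(1/n)$, and that $\log H$ and $\log(\theta(1-\theta))$ are 1-Lipschitz in $\log y$. The logarithm of the price is at most the sum of these relative excesses, so the total price is $O(1/n)$. □

Audits often allow a tolerance, such as the factor $\Gamma=1.25$ taken from the four-fifths rule. Because Lemma 4 covers one-sided constraints, it also determines the minimum total price of such a rule for two groups.

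**Lemma 9.** *Suppose there are two groups, with $\pi_P>\pi_Q$ and odds ratio $\omega$, and let $1\le\Gamma<\omega$. Let $\mathcal C_\Gamma$ consist of the classifiers with $FPR_P\le\Gamma\,FPR_Q$ and $FPR_Q\le\Gamma\,FPR_P$. Let $\Pi_0^\Gamma$ be given by (1) with $q$ replaced by the probability vector proportional to $(\Gamma q_P,q_Q)$. Among populations with the given outcome table and $R<1$ almost surely, the minimum of $\Pi(\mathcal C_\Gamma)$ is $\Pi_0^\Gamma>0$.*

*Proof.* Enlarge $P$ by adding members with outcome 0 and a new feature value that identifies them, until its mass of negative outcomes has been multiplied by $\Gamma$. Extend each classifier by 0 on the new members. This multiplies all losses, including $L$, by one normalizing constant, and divides $FPR_P$ by $\Gamma$. The new odds ratio is $\omega/\Gamma>1$, so members of $\mathcal C_\Gamma$ extend to members of $\mathcal C_{FPR}$. The FPR case of Lemma 4 permits $R=0$, and gives $\Pi(\mathcal C_\Gamma)\ge\Pi_0^\Gamma>0$.

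For equality, let the features identify a fraction $1-1/\Gamma$ of the negative outcomes in $Q$ and reveal nothing else. The classifiers that are 0 on those members and constant on everyone else belong to $\mathcal C_\Gamma$. The remaining members have exactly the vectors $p$ and $q$ that define $\Pi_0^\Gamma$, so $\Pi(\mathcal C_\Gamma)\le\Pi_0^\Gamma$. □

We collect these results in one theorem.

**Theorem 1.** *Fix an outcome table with finitely many groups, whose outcome rates lie in $(0,1)$ and are not all equal. For every population with this table and $0<R<1$ almost surely:*

1. *Equal false positive rates, equal false negative rates and equal predicted positive rates each have total price at least*
$$\Pi_0=\int_0^\infty\log\frac{\min(y,1)}{\sum_g\min(yq_g,\,p_g)}\,\frac{dy}{y}>0,$$
*with equality if and only if the features are uninformative. The same holds for the one-sided constraints of Definition 3.*
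2. *Equal positive predictive values and equal negative predictive values each have infinite total price.*
3. *For any two groups with odds ratio $\omega>1$, the inequalities of Lemma 1 hold on a set of thresholds of log-odds length at least $\log\omega$. This length is sharp.*

*For every population with this table and $\Pr(0<R<1)>0$:*

4. *Equalized odds has total price at least $\Pi_0$, and price at least $\chi$ at some threshold. Neither constant can be increased.*

*For two groups with odds ratio $\omega>\Gamma\ge1$, and populations with $R<1$ almost surely:*

5. *Holding the false positive rates within a factor $\Gamma$ of each other has minimum total price $\Pi_0^\Gamma>0$.*

*Proof.* Each parity class in item 1 contains the constant classifiers and is contained in the corresponding class of Definition 3. Item 1 therefore follows from Lemmas 4 and 5 and the symmetry between the two error rates. Item 2 is Lemma 6, and item 3 is Lemma 1 with the example following it. The bounds in item 4 are Lemma 7. The first is attained by uninformative features, and the second is sharp by Lemma 8. Item 5 is Lemma 9. □

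## 3 COMPAS Analysis

The constants in Theorem 1 require only the outcome table, which we treat here as a population distribution. In the two-year data of Larson et al. (2016), 1,901 of 3,696 Black defendants and 966 of 2,454 White defendants were recorded as recidivating. The outcome rates are 0.514 and 0.394, and the odds ratio is 1.63. By Lemma 1, every calibrated score with risks strictly between 0 and 1 gives Black defendants a higher false positive rate and a lower false negative rate on a set of thresholds of log-odds length at least $\log\omega\approx0.49$. This holds whether or not the score has the MLRP.

Numerical evaluation of (1) gives $\Pi_0\approx0.031$. With uninformative features, the whole price is paid between thresholds 0.394 and 0.514, and it peaks at a 13% increase in loss. Other features redistribute it. For example, if all risks lie in $[0.2,0.8]$, constant classifiers are optimal outside that interval. Each constraint in item 1 then raises the loss at some threshold inside it by a factor of at least $\exp(\Pi_0/\log16)\approx1.011$. For equalized odds, any imperfect features give a factor of at least $\chi\approx1.007$ at some threshold. Applying the four-fifths rule to false positive rates lowers the minimum total price to about 0.009.

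These floors are small because the outcome rates are fairly close. They describe the most favorable features, and the actual price may be much larger. The floors also grow quickly with the odds ratio. For a hypothetical screening program with two equally large groups and prevalences of 10% and 1%, we find $\Pi_0\approx0.78$ and $\chi\approx1.14$. However accurate the screening test is, short of perfection, there is a ratio of error costs at which equalized odds raises the expected loss by at least 14%.

## 4 Conclusion

When outcome rates differ and no individual outcome is certain, parity of false positive rates, false negative rates or selection rates has a positive total price, and this price is smallest with no features at all. For equalized odds, the perfect prediction exception in the classical impossibility results is an isolated one. Every imperfect predictor pays at least $\Pi_0$ in total.

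The theorem concerns relative loss across thresholds. Better features can reduce absolute loss, and can make parity cheap at a particular threshold by moving its price to thresholds that a given application never uses. We also do not claim that the total price increases with each additional feature. Whether the price is worth paying depends on the purpose of the model and on whether its recorded outcomes are the right ones to predict. A developer who expects new data to make parity inexpensive should therefore specify the error costs at which it is to be inexpensive, since under the assumptions of Theorem 1 no features make the total price smaller than $\Pi_0$.
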